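\documentclass[a4paper,11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cnd}[1]{\ensuremath{\langle \mathrm{#1}\rangle}}
\newcommand{\condition}[2]{\begin{quote}$\langle\mathbf{#1}\rangle$\quad #2\end{quote}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\hL}{\widehat{L}}

\title{A short proof of consistency of data-driven score tests for
deconvolution problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Langovoy's consistency theorem for score
tests in deconvolution models. One argument covers known and unknown
noise densities, and it needs no information about the dimension
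chosen by the selection rule. The published statement requires two
corrections. Its inconsistency assertion holds if and only if the
scores have finite variance under the alternative, and its assumptions
on estimated scores must refer to the true distribution. Examples show
that the statement is false without either correction.
\end{abstract}

\section{Introduction}

A goodness-of-fit test is usually built either from a distance between
distributions or from the scores of an auxiliary parametric model. The
second construction goes back to \citet{Neyman}. Its power depends on
the dimension of the model, and \citet{Ledwina} proposed to select this
dimension from the data. Consistency of the resulting tests was proved
by \citet{KL} for simple hypotheses and by \citet{IKL} for composite
ones, in both cases through a study of the selection rule. For tests
with estimated efficient scores see \citet{IL}.

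\citet{La} carried this construction over to deconvolution, where the
variable of interest is observed with additive noise. His main result
describes the alternatives that the tests detect. It is Theorem~8 of
that paper for known noise and Theorem~15 for unknown noise. (All our
comments refer to the arXiv version.) Let $U_k$ be the score statistic
of dimension $k$, let $S$ be the dimension selected with a penalty
$\pi$, and let $K$ be the index of the first score with nonzero mean.
The original proof uses three propositions and two matrix lemmas. It
asserts a limit law for $U_i$, $i<K$, under the alternative, and proves
that $U_k$ diverges for $k\ge K$. It then excludes the events $\{S=i\}$,
$i<K$, one at a time, and concludes by monotonicity of $U_k$ in $k$.
Unknown noise is treated by analogy. The more general theory of
\citet{Lb} also begins by showing that $P(S\ge K)\to1$.

We do not locate $S$ at all. Its definition gives, for every sample,
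\[
U_S\ \ge\ U_K-\pi(K,n)+\pi(1,n),
\]
and $U_K$ grows linearly in $n$, while the penalties are $o(n)$. So the
only limit theorem behind consistency of the data-driven test is the
law of large numbers for one score. The limit laws under alternatives,
the analysis of $S$ and the monotonicity all drop out of this part of
the proof.

The ingredients are known. An inequality of this form was used by
\citet[Section~2]{GL} to bound the power of a specification test in
regression. The bound on $U_K$ through a smallest eigenvalue is the one
in \citet{La}, and we derive it again. Our contribution is to reduce
the whole theorem to these two bounds and the central limit theorem,
and to correct its statement.

Two corrections are needed. First, the original theorem says that the
test based on $U_k$ is inconsistent whenever $k<K$. This is true if the
first $k$ scores have finite variance under the alternative, and false
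in every other case. The chi-square limit from which it was deduced
(Proposition~5 of \citealp{La}) can fail even with finite variance.
That limit also enters the original proof for $U_S$, so our argument
closes a gap there. Second, for unknown noise the accuracy of the
estimated scores is assumed under the null distribution but used under
the alternative. We assume it where it is used, and show that the
theorem fails otherwise.

Sections~\ref{sec:notation}--\ref{sec:selection} define the tests for
known noise, and Section~\ref{sec:simple} states the consistency
theorem. Sections~\ref{sec:composite} and~\ref{sec:efficient} do the
same for unknown noise. Proofs are in the Appendix. The first proof
there establishes both theorems and uses no other result of this paper.

\section{Notation and basic assumptions}\label{sec:notation}

The observations $Y_1,\dots,Y_n$ are independent copies of
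$Y=X+\varepsilon$, where the signal $X$ and the noise $\varepsilon$ are
independent, with distributions $F$ and $H$. The hypothesis $H_0$ says
that $X$ has a given density $f_0$. The symbols $P$ and $E$ always
refer to the true distribution $F*H$ of $Y$, which need not belong to
any parametric model. Vectors are rows, $\|\cdot\|$ is the Euclidean
norm or the associated operator norm, and limits are taken as
$n\to\infty$.

Each test rejects $H_0$ when its statistic exceeds a critical value
$c\in(0,\infty)$. It is \emph{consistent} against the true distribution
if the probability of rejection tends to one, and \emph{inconsistent}
otherwise. Our results hold for every $c$, and hence also for critical
values converging to a limit in $(0,\infty)$.

\section{Score test for simple deconvolution}\label{sec:score}

Let $H$ have a known density $h$. Choose densities $f_\theta$ indexed by
$\theta$ in a neighbourhood of $0\in\R^d$, with $f_0$ as in $H_0$. The
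model of dimension $k\le d$ is obtained by setting the last $d-k$
coordinates of $\theta$ to zero. As in \citet{La}, the family
$q_\theta=f_\theta*h$ is assumed to be \emph{regular}: $q_\theta(y)$ is
continuously differentiable in $\theta$ for almost all $y$, and the
Fisher information is finite, nonsingular and continuous in $\theta$.
The scores are
\[
l_i(y)=\frac{\partial}{\partial\theta_i}\log q_\theta(y)\Big|_{\theta=0},
\qquad l^{(k)}=(l_1,\dots,l_k),
\]
with the value $0$ where the derivative is undefined. Let $I_k$ be the
expectation of $l^{(k)}(Y)^Tl^{(k)}(Y)$ under $H_0$. This matrix is
positive definite, and the score statistic is
\begin{equation}\label{eq:U}
U_k=Z_k\,I_k^{-1}Z_k^T,\qquad
Z_k=\frac1{\sqrt n}\sum_{j=1}^n l^{(k)}(Y_j).
\end{equation}

\section{Selection rule}\label{sec:selection}

\begin{definition}\label{def:S}
A \emph{penalty} is a real function $\pi$ with
$\pi(1,n)<\dots<\pi(d,n)$ for all $n$ and
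$\pi(k,n)-\pi(1,n)\to\infty$ for $2\le k\le d$. The \emph{selection
rule} $S$ is the smallest maximizer of $U_k-\pi(k,n)$ over
$1\le k\le d$. The \emph{data-driven statistic} is $U_S$.
\end{definition}

The next fact (Theorems~1 and~3 of \citealp{La}) serves only to choose
critical values. We include its proof for completeness.

\begin{proposition}\label{prop:null}
Under $H_0$ we have $U_k\to_d\chi^2_k$ and $U_S\to_d\chi^2_1$.
\end{proposition}

\section{Consistency of tests}\label{sec:simple}

The assumptions of the original theorem are the following.

\condition{D1}{For some $K\le d$ we have $E\,l_i(Y)=0$ for all $i<K$,
and $E\,l_K(Y)=C_K\in\R\setminus\{0\}$.}

\condition{S1}{$\pi(k,n)=o(n)$ for each fixed $k$.}

\begin{theorem}\label{th:simple}
Let $F$ satisfy \cnd{D1}, and let $1\le k\le d$.
\begin{enumerate}
\item If $K\le k$, the test based on $U_k$ is consistent.
\item If $K>k$ and $E\|l^{(k)}(Y)\|^2<\infty$, the test based on $U_k$
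is inconsistent.
\item Under \cnd{S1}, the test based on $U_S$ is consistent.
\end{enumerate}
\end{theorem}

Parts 1 and 3 are exactly those of Theorem~8 in \citet{La}. Part~2 is
stated there without the moment condition. By the next proposition, our
version covers every case in which that statement is true.

\begin{proposition}\label{prop:heavy}
If $E\|l^{(k)}(Y)\|^2=\infty$, the test based on $U_k$ is consistent.
\end{proposition}

\noindent{\bf Example 1.} Let $h$ be the standard normal density, and
let $f_\theta(x)$ be proportional to $\exp(-x^2/2+\theta\,u(x)^T)$, where
$u(x)=(x,\cos x)$. The score at $\theta$ is
$E_\theta[u(X)\mid Y]-E_\theta u(X)$. The family is regular. Indeed,
smoothness of $q_\theta$ and finiteness and continuity of the
information follow by dominated convergence. The information is
nonsingular because $1,x,\cos x$ are linearly independent and
convolution with $h$ is injective on $L_1$. Under $H_0$ the law of $X$
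given $Y=y$ is $N(y/2,1/2)$, so
\[
l_1(y)=\frac y2,\qquad l_2(y)=e^{-1/4}\cos\frac y2-e^{-1/2},\qquad
U_1=\frac1{2n}\Bigl(\sum_{j=1}^nY_j\Bigr)^2 .
\]
Let $F$ be the stable law with characteristic function
$\exp(-|t|^\alpha)$, where $1<\alpha\le2$. Then $E\,l_1(Y)=0$ and
$E\,l_2(Y)=\exp(-3/8-2^{-\alpha})-\exp(-1/2)<0$, so \cnd{D1} holds with
$K=2$. The statistic $U_1$ is distributed as
\[
\tfrac12\bigl(n^{1/\alpha-1/2}X+\varepsilon\bigr)^2 .
\]
For $\alpha<2$ it tends to infinity in probability, contrary to part~2
of the original Theorem~8. For $\alpha=2$ its law is
$\frac32\chi_1^2$, contrary to the original Proposition~5. $\Box$

\section{Composite deconvolution}\label{sec:composite}

Now let the noise density be unknown. We model it by a family
$\{h_\eta\}$, with $\eta$ in an open subset of $\R^m$, and assume that
$f_\theta*h_\eta$ is regular in the pair $(\theta,\eta)$. The null value
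of $\theta$ is again written as $0$. Let $\eta_0$ be the value of the
nuisance parameter at which the scores are taken.

From here on $l_i$ denotes the \emph{efficient} score at $(0,\eta_0)$.
This is the score for $\theta_i$ minus its orthogonal projection, in
$L_2(f_0*h_{\eta_0})$, on the span of the scores for $\eta$. Define
$l^{(k)}$, $I_k$ and $Z_k$ from these functions as in
Section~\ref{sec:score}. The matrix $I_k$ is a Schur complement in the
Fisher information of the $k$-th model, so it is positive definite.

Let $\widehat l^{(k)}_j$ and $\hL_k$ be estimators of $l^{(k)}(Y_j)$ and
$I_k^{-1}$ computed from $Y_1,\dots,Y_n$. The efficient score statistic
is
\begin{equation}\label{eq:W}
W_k=\hZ_k\,\hL_k\,\hZ_k^T,\qquad
\hZ_k=\frac1{\sqrt n}\sum_{j=1}^n\widehat l^{(k)}_j .
\end{equation}
The rule $S$ is given by Definition~\ref{def:S} with $W_k$ in place of
$U_k$. We assume no relation between the estimators for different $k$,
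so $W_k$ need not increase with $k$. The conditions on the estimators,
for each $k\le d$, are as follows.

\condition{E1}{$\hZ_k-Z_k\to0$ in probability.}

\condition{E2}{$\hL_k\to I_k^{-1}$ in probability.}

\noindent These are the two hypotheses of Theorem~15 in \citet{La},
taken under the true distribution, as its proof requires. Condition
\cnd{E1} corresponds to formula (28) there. For consistency a weaker
condition will be enough.

\condition{E0}{$(\hZ_k-Z_k)/\sqrt n\to0$ in probability.}

\section{Consistency of efficient score tests}\label{sec:efficient}

We write \cnd{C1} for condition \cnd{D1} applied to the efficient
scores.

\begin{theorem}\label{th:composite}
Suppose that \cnd{C1}, \cnd{E1} and \cnd{E2} hold under $F*H$, and let
$1\le k\le d$.
\begin{enumerate}
\item If $K\le k$, the test based on $W_k$ is consistent.
\item If $K>k$ and $E\|l^{(k)}(Y)\|^2<\infty$, the test based on $W_k$
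is inconsistent.
\item Under \cnd{S1}, the test based on $W_S$ is consistent.
\end{enumerate}
In parts 1 and 3, condition \cnd{E1} can be replaced by \cnd{E0}.
\end{theorem}

The critical values are the same as before, and the moment condition in
part~2 is again necessary.

\begin{proposition}\label{prop:composite}
Suppose that \cnd{E1} and \cnd{E2} hold.
\begin{enumerate}
\item If $Y$ has density $f_0*h_{\eta_0}$, then $W_k\to_d\chi^2_k$ and
$W_S\to_d\chi^2_1$.
\item If $E\|l^{(k)}(Y)\|^2=\infty$, the test based on $W_k$ is
consistent.
\end{enumerate}
\end{proposition}

The next example uses the model of Example~2 in \citet{La}. It shows why
\cnd{E0} is useful, and why assumptions under the null distributions
alone cannot suffice.

\medskip
\noindent{\bf Example 2.} Let $d=1$, $f_\theta=N(\theta,1)$,
$h_\eta=N(0,\eta^2)$ with $\eta>0$, and $\sigma^2=1+\eta_0^2$. Then
$l_1(y)=y/\sigma^2$ and $I_1^{-1}=\sigma^2$. Take
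$\widehat l^{(1)}_j=Y_j/s_n^2$ and $\hL_1=s_n^2$, where $s_n^2$ is the
sample variance. With $\overline Y$ the sample mean,
\[
\hZ_1-Z_1=\sqrt n\;\overline Y\,(s_n^{-2}-\sigma^{-2}).
\]
Thus \cnd{E1} and \cnd{E2} hold under the null distribution, for every
$\eta_0$. If $Y\sim N(\mu,\sigma^2)$ with $\mu\ne0$, the right side has a
nondegenerate normal limit, so \cnd{E1} fails. But \cnd{E0} and
\cnd{E2} hold whenever $\operatorname{Var}Y=\sigma^2$, so
Theorem~\ref{th:composite} still gives consistency.

Now set all $\widehat l^{(1)}_j$ to zero on the event $B_n$ that the
third central sample moment exceeds $1$. Under every normal law
$P(B_n)\to0$, so this change has no asymptotic effect anywhere in the
parametric model. Let $X$ be standard exponential and
$\varepsilon\sim N(0,\eta_0^2)$. Then \cnd{E2} holds, and \cnd{C1} holds
with $K=1$. However, the third central moment of $Y$ is $2$, so
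$P(B_n)\to1$ and $P(W_1=0)\to1$. Parts 1 and 3 would therefore be false
if the accuracy of the estimated scores were assumed only under the
null distributions. $\Box$

\begin{remark}
The proof of part~3 uses no property of $W_k$ for $k\ne K$. It therefore
remains valid when $d=d(n)$ tends to infinity at any rate. In
particular it needs neither a rate in the law of large numbers nor the
related bound on $d(n)$ assumed in Theorem~1 of \citet{Lb}. The growth
of $d(n)$ does matter for the null distribution.
\end{remark}

\section*{Appendix}

The statistic \eqref{eq:U} is the case $\hZ_k=Z_k$, $\hL_k=I_k^{-1}$ of
\eqref{eq:W}, in which \cnd{E1} and \cnd{E2} hold trivially. We
therefore write all proofs for $W_k$.

\begin{proof}[Proof of Theorems \ref{th:simple} and \ref{th:composite}]
Fix $k$, and choose $0<a<b$ so that the eigenvalues of $I_k^{-1}$ lie in
$(a,b)$. For all $z$ we have
$|z(\hL_k-I_k^{-1})z^T|\le\|\hL_k-I_k^{-1}\|\,\|z\|^2$. So by \cnd{E2},
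with probability tending to one,
\begin{equation}\label{eq:sandwich}
a\|\hZ_k\|^2\le W_k\le b\|\hZ_k\|^2 .
\end{equation}

\emph{Part 1.} By the law of large numbers and \cnd{E0}, the $K$-th
coordinate of $\hZ_k/\sqrt n$ tends to $C_K$ in probability. Hence
\eqref{eq:sandwich} gives $W_k\ge aC_K^2n/2$ with probability tending
to one.

\emph{Part 2.} Here $l^{(k)}(Y)$ is centred and square integrable. By
the central limit theorem and \cnd{E1}, $\hZ_k\to_d N$ for a centred
normal vector $N$. Such a vector, degenerate or not, falls in every
open ball about $0$ with positive probability. By \eqref{eq:sandwich}
and the portmanteau theorem,
\[
\liminf_{n\to\infty}P(W_k<c)\ \ge\ P(b\|N\|^2<c)\ >\ 0 .
\]

\emph{Part 3.} By the definition of $S$, part~1 with $k=K$, and
\cnd{S1}, with probability tending to one
\begin{align*}
W_S&\ge W_K-\pi(K,n)+\pi(S,n)\\
   &\ge W_K-\pi(K,n)+\pi(1,n)\ \ge\ aC_K^2n/2-o(n).
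\end{align*}
The last expression tends to infinity.
\end{proof}

The fact behind the next proof is classical; compare the concentration
estimates of \citet{Esseen}. We give a direct argument by the usual
method of characteristic functions.

\begin{proof}[Proof of Proposition \ref{prop:heavy} and of part 2 of
Proposition \ref{prop:composite}]
Choose $i\le k$ such that $\xi=l_i(Y)$ has $E\xi^2=\infty$, and let
$\xi'$ be an independent copy of $\xi$. Since $E(\xi-x)^2=\infty$ for
every real $x$, we have $E(\xi-\xi')^2=\infty$. Let $T_n$ be the $i$-th
coordinate of $Z_k$, and let $\psi_n$ be its characteristic function.
For $t\ne0$,
\[
|\psi_n(t)|^2=\Bigl(E\cos\frac{t(\xi-\xi')}{\sqrt n}\Bigr)^{n}
\le\exp\Bigl\{-nE\Bigl(1-\cos\frac{t(\xi-\xi')}{\sqrt n}\Bigr)\Bigr\}
\longrightarrow0
\]
by Fatou's lemma, because $n(1-\cos(tx/\sqrt n))\to t^2x^2/2$. With $G$
a standard normal variable, Fubini's theorem and dominated convergence
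give $E\exp(-T_n^2/2)=E\,\psi_n(G)\to0$. So $|T_n|\to\infty$ in
probability. By \cnd{E1} and \eqref{eq:sandwich}, $W_k\to\infty$ in
probability as well.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:null} and of part 1 of
Proposition \ref{prop:composite}]
The scores of a regular parametric model have mean zero at the true
parameter \citep[Section~2.1]{BKRW}. Thus $l^{(k)}(Y)$ is centred with
covariance $I_k$, and $W_k\to_d\chi_k^2$ by the central limit theorem
and Slutsky's lemma. On the event $\{S>1\}$ we have
$\max_{k\le d}W_k-W_1\ge\pi(2,n)-\pi(1,n)$. The left side is bounded in
probability and the right side tends to infinity. Hence $P(S=1)\to1$
and $W_S\to_d\chi_1^2$.
\end{proof}

\end{document}
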